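# The cost of time invariance in reduced-order Kalman filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare time-varying and time-invariant reduced-order filters for stationary discrete-time linear Gaussian systems, possibly infinite dimensional. The output is finite dimensional, and its spectral density is at most $\kappa$ times that of the measurement noise. The error of a filter is its root mean square distance from the steady-state Kalman estimate. We show that the average error over $N$ steps of any linear filter of order $n$ is matched, within any fixed factor greater than one, by a stable time-invariant filter of order $O(n\Lambda^3)$, where $\Lambda=\log_2(4n\kappa N)$. If a scalar quantity is estimated, order $O(n\Lambda^2\log^2\Lambda)$ suffices. The exponent 2 is optimal: in examples with a growing number of sensors, a constant multiple of $n\Lambda^2/\log^2\Lambda$ states is necessary, whatever constant factor is allowed in the error. If a factor 4 is allowed, $N$ can be replaced by a window length that depends only on the estimation problem and the accuracy.

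## 1. Introduction

This paper concerns state estimation with limited memory. We ask how much is lost when a reduced-order filter for a time-invariant system is required to be time-invariant too.

Consider the system
$$
x_k=Ax_{k-1}+Bu_k,\qquad y_k=Cx_k+w_k,\qquad s_k=Zx_k. \tag{1}
$$
The state $x_k$ and the quantity of interest $s_k$ lie in separable complex Hilbert spaces $\mathcal X$ and $\mathcal Z$, the output $y_k$ lies in $\mathbb C^m$, and all operators are bounded. The choice $Z=I$ means that the whole state is estimated. The noises $u_k$ and $w_k$ are independent, finite dimensional, circular Gaussian white noises with covariances $U$ and $R>0$. We make two standing assumptions.

- **(A1)** The sum $S=\sum_{j\ge0}A^jBUB^*(A^*)^j$ is trace class and $x_0\sim N(0,S)$, independently of the noises at times $k\ge 1$. The processes are then stationary, and we extend them to $k\in\mathbb Z$.
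- **(A2)** The spectral density $\Phi$ of $y$ satisfies $\Phi\le\kappa R$ almost everywhere.

Thus $\kappa-1$ bounds the peak signal-to-noise ratio. Exponential stability is not assumed.

The steady-state Kalman estimate is $\hat s_k=\mathbb E(s_k\,|\,y_j,\ j\le k)$. A *filter of order $n$* is any recursion
$$
\tilde x_k=F_k\tilde x_{k-1}+G_ky_k,\qquad \tilde s_k=Q_k\tilde x_k,\qquad \tilde x_0=0\in\mathbb C^n, \tag{2}
$$
with deterministic gains $F_k,G_k,Q_k$. Its *discrepancy* over the horizon $N$ is
$$
\Big(\frac1N\sum_{k=1}^N\mathbb E\|\tilde s_k-\hat s_k\|^2\Big)^{1/2}. \tag{3}
$$
The square of this is the excess of its mean square error over that of $\hat s_k$. A filter is *stable time-invariant* if its gains are constant and $F$ has spectral radius less than one. For such a filter we take the limit $N\to\infty$ in (3).

The optimal projection theory of Bernstein and Hyland [2] searches among time-invariant filters. Aalto [1] instead fixes a discretization $\Pi:\mathcal X\to\mathbb C^n$ and defines the one-step estimate
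$$
\tilde x_k=\Pi\,\mathbb E(x_k\,|\,\tilde x_{k-1},y_k),\qquad Q_k\tilde x_k=\mathbb E(x_k\,|\,\tilde x_k). \tag{4}
$$
This has the form (2) with time-varying gains, and their convergence is left open in [1, Section 6.1]. Example 2.1 shows that it can fail. The more basic question is whether a good time-varying filter implies the existence of a good steady-state filter of comparable order.

We show that it does, up to a polylogarithmic factor. Suppose that a filter of order $n$ has discrepancy $\epsilon$ over the horizon $N$. Fix $0<\delta\le1$ and put $\Lambda=\log_2(4n\kappa N/\delta)$. By Theorem 4.3, there is a stable time-invariant filter with discrepancy at most $(1+\delta)\epsilon$ and order
$$
O(\delta^{-2}n\Lambda^3)\ \text{ in general},\qquad O(\delta^{-2}n\Lambda^2\log^2\Lambda)\ \text{ if }\mathcal Z=\mathbb C.
$$
The constants are absolute. In particular, they do not depend on the dimensions of the system or on the sizes of the gains. If $1+\delta$ is replaced by $3+\delta$, then $N$ can be replaced by the number of past measurements needed for accuracy $\epsilon$. This version applies to the long-time behaviour of (4), whether or not its gains converge.

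Theorem 5.1 gives systems, with $\mathcal Z=\mathbb C$ and a growing number of sensors, in which a periodic filter of order $n$ recovers all but a vanishing fraction of the variance of $s_k$. In the same systems, every filter with convergent gains and fewer than $c\,n\Lambda^2/\log^2\Lambda$ states misses at least half of the variance. For a scalar quantity of interest, the worst-case cost of time invariance is therefore a factor $\Lambda^{2+o(1)}$ in the order.

In Section 2 we average the filter over time, which preserves its accuracy but can multiply its order by $N$. In Section 3 we derive one equation for the averaged filter at each dyadic time scale, together with weights for combining the equations. In Section 4 the combined equation is solved approximately by a rational function of low degree. Section 5 contains the lower bound.

Averaging over time shifts is a classical way to compare time-varying and time-invariant designs when the order is unrestricted; see Shamma and Dahleh [15], and Kurula [13] for multirate systems on Hilbert spaces. Time-varying reduced-order Kalman filters are constructed by Chandrasekar, Kim and Bernstein [4]. Saving memory by periodic operation is familiar from multirate signal processing [6], and the register in Section 5 is a device of this kind. In hypothesis testing with finitely many states, the advantage of time-varying rules goes back to Cover [5] and Hellman and Cover [9]. To our knowledge, the size of the advantage in mean square filtering with correlated measurements has not been determined before.

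Several tools in the proof are borrowed. The log-determinant estimate in Lemma 3.1 is standard in least squares theory; see Lai and Wei [14]. Its use here is close in spirit to the short-memory prediction bound of Sharan *et al.* [16]. The weights in Lemma 3.3 are inspired by the analytic partitions of unity of Jones [11] and Bourgain [3]. We also use the model reduction bound of Enns [7] and Glover [8], and Horn's inequality [10].

### Notation

The variable $z$ denotes the unit delay, and $H^2$ is the Hardy space of the unit disc. For $X=\sum_{j\ge0}X_jz^j$ we write $\|X\|_2^2=\sum_j\|X_j\|_{HS}^2$, and $\|X\|_\infty$ is the supremum of the operator norm on the circle. A *polynomial of length $W$* has $X_j=0$ for $j\ge W$. It satisfies $\|X\|_\infty\le\sqrt W\|X\|_2$.

A rational matrix function is *stable* if it has no poles in the closed disc. Its McMillan degree $\deg X$ is the rank of the Hankel matrix $\Gamma_X=(X_{i+j+1})_{i,j\ge0}$. The degree is subadditive under sums, products and stacking, and $\deg X^{-1}=\deg X$ when both functions are stable [12]. A stable rational $X$ with $p$ rows is the transfer function of a stable time-invariant filter of order at most $\deg X+p$.

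Singular values are denoted by $\sigma_1\ge\sigma_2\ge\cdots$, and $\operatorname{Re}X=(X+X^*)/2$. The relation $a\lesssim b$ means $a\le cb$ with an absolute constant $c$.

## 2. The averaged filter

We begin by showing that time variation does occur in (4).

**Example 2.1.** Let $x_k=(u_k,u_{k-1},u_{k-2})^T$, $y_k=u_k+w_k$, $U=R=1$ and $\Pi=(1,1,-1)/\sqrt3$. Both the system and its Kalman filter have nilpotent dynamics. The first two estimates are $\tilde x_1=y_1/(2\sqrt3)$ and $\tilde x_2=(y_1+y_2)/(2\sqrt3)$. Next,
$$
\mathbb E(x_3\,|\,\tilde x_2,y_3)=\Big(\frac{y_3}2,\ \frac{y_1+y_2}4,\ \frac{y_1+y_2}4\Big)^T,
$$
so $\tilde x_3=y_3/(2\sqrt3)$ and the pattern repeats. Hence $Q_k$ alternates between $\sqrt3\,(1,0,0)^T$ and $\frac{\sqrt3}2(1,1,0)^T$.

Now take any filter (2) and any horizon $N$. Replacing $y$ by $R^{-1/2}y$, we assume in Sections 2–4 that $I\le\Phi\le\kappa I$. Define
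$$
\|X\|_\Phi^2:=\mathbb E\Big\|\sum_{j\ge0}X_jy_{k-j}\Big\|^2=\int\operatorname{tr}(X\Phi X^*),
$$
where the integral is over the circle with normalized measure. Then
$$
\|X\|_2\le\|X\|_\Phi\le\sqrt\kappa\,\|X\|_2,\qquad \|YX\|_\Phi\le\|Y\|_\infty\|X\|_\Phi .
$$
In particular, $\hat s_k=\sum_jf_jy_{k-j}$ for some $f\in H^2$.

Restart the filter from zero every $N$ steps. Its input-output matrix has the entries $H_{k,l}=Q_kF_k\cdots F_{l+1}G_l$ for $1\le l\le k\le N$. These are extended by $H_{k+N,l+N}=H_{k,l}$, and all other entries are zero. Past measurements affect later estimates only through the filter's state, so
$$
\operatorname{rank}\,(H_{k,l})_{k>c\ge l}\le n\qquad\text{for every }c\in\mathbb Z. \tag{5}
$$

Let $\operatorname{av}$ denote the average over one period, and set
$$
H_k(z)=\sum_{j\ge0}H_{k,k-j}z^j,\qquad h=\operatorname{av}H_k,\qquad \Delta^2=\operatorname{av}\|H_k-h\|_\Phi^2 .
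$$
For every $g\in H^2$,
$$
\operatorname{av}\|H_k-g\|_\Phi^2=\Delta^2+\|h-g\|_\Phi^2. \tag{6}
$$
When $g=f$, the left side is the square of (3). So $h$, a polynomial of length $N$, is at least as accurate as the original filter. It remains to approximate $h$ by a function of low degree.

The first step reduces the dimension of $\mathcal Z$.

**Lemma 2.2.** *For $0<\theta\le1$ there is an orthogonal projection $\Pi_0$ in $\mathcal Z$, of rank at most $4n/\theta^2$, such that $\|(I-\Pi_0)h\|_\Phi\le\theta\Delta$.*

*Proof.* For $1\le k\le N$, let $\Pi_k$ be the orthogonal projection onto the range of $Q_k$, and let $\bar\Pi=\operatorname{av}\Pi_k$. Take for $\Pi_0$ the spectral projection of $\bar\Pi$ for the eigenvalues exceeding $\theta^2/4$. The rank bound follows from $\operatorname{tr}\bar\Pi\le n$. Since $H_k=\Pi_kH_k$,
$$
(I-\Pi_0)h=\bar\Pi(I-\Pi_0)h+\operatorname{av}\,(I-\Pi_0)\Pi_k(H_k-h).
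$$
The first term has norm at most $\frac{\theta^2}4\|(I-\Pi_0)h\|_\Phi$. By the Cauchy–Schwarz inequality, the second has norm at most $\|(I-\Pi_0)\bar\Pi\|^{1/2}\Delta\le\theta\Delta/2$. ∎

The second step removes a rational part, after which the remaining function is small enough for our estimates.

**Lemma 2.3.** *Let $\mathcal Z=\mathbb C^p$, and let $g$ be a polynomial of length $T$ with*
$$
\operatorname{av}\|H_k-g\|_\Phi^2\le1. \tag{7}
$$
*Then there is a stable rational $r_0$ with $\deg r_0\le n$ and $\|g-r_0\|_\infty\le2pT^{3/2}$.*

*Proof.* For some $c$ we have $\sum_{t=1}^T\|H_{c+t}-g\|_2^2\le T$. Only the first $T$ block rows of $\Gamma_g$ can be nonzero. Comparing them with $(H_{c+1+i,\,c-j})_{0\le i<T,\ j\ge0}$ and using (5) gives $\sigma_{n+1}(\Gamma_g)\le\sqrt T$. Since $\operatorname{rank}\Gamma_g\le pT$, Lemma A.1 gives the claim. ∎

## 3. The window equations

In this section $\mathcal Z=\mathbb C^p$, and $g$, $r_0$ are as in Lemma 2.3. Fix $0<\theta\le1/4$ and put
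$$
\Lambda_0=\log_2(np\kappa T/\theta),\qquad L=\lceil\log_2 (2T)\rceil\le\Lambda_0 .
$$
We call a quantity *moderate* if it is at most $2^{c\Lambda_0}$ with an absolute constant $c$. Define the block columns
$$
\tilde h=N^{-1/2}(H_l-h)_{l=1}^N,\qquad \iota=N^{-1/2}(I_p)_{l=1}^N .
$$
Then $\iota$ is an isometry and $\|\tilde h\|_\Phi=\Delta\le1$.

The next lemma predicts the effect of old measurements from the filter's own recent outputs. Subtracting this prediction leaves a filter with finite memory, up to a small remainder.

**Lemma 3.1.** *For $0\le j\le4L$ there are polynomials $\alpha_j$ and $P_j$ of length $2^j$, with moderate supremum norms, and functions $\rho_j\in H^2$, such that*
$$
(I-\alpha_j\iota)(h-r_0)=P_j+\alpha_j\tilde h+\rho_j,\qquad \|\rho_j\|_\Phi\le\frac{\theta}{8L^2}. \tag{8}
$$
*The numbers $\tau_j:=2^j\|\alpha_j\|_2^2$ satisfy*
$$
\sum_{j=0}^{4L}\tau_j\lesssim n\Lambda_0. \tag{9}
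$$

*Proof.* Let $H'_k=H_k-r_0$, and let $(H'_{k,l})$ be the corresponding lower triangular matrix. It satisfies (5) with $2n$ in place of $n$. By (7) and Lemma 2.3, $M_0^2:=\operatorname{av}\|H_k'\|_2^2$ is moderate. Put $\lambda=\theta^2/(64L^4\kappa p)$, so that $1/\lambda$ is moderate.

Fix $c$. The block rows $b_t=(H'_{c+t,l})_{l\le c}$, $t\ge1$, vanish on a common subspace of codimension $2n$. We regard them as operators on its orthogonal complement. With $\Sigma_t=\lambda I+\sum_{i=1}^tb_i^*b_i$, we have
$$
b_t=\sum_{i=1}^t(b_t\Sigma_t^{-1}b_i^*)\,b_i+\lambda b_t\Sigma_t^{-1}, \tag{10}
$$
$$
\sum_{i=1}^t\|b_t\Sigma_t^{-1}b_i^*\|_{HS}^2+\lambda\|b_t\Sigma_t^{-1}\|_{HS}^2=\operatorname{tr}(b_t\Sigma_t^{-1}b_t^*)=:\ell_{c,t}\le p. \tag{11}
$$
So the last term of (10) has Hilbert–Schmidt norm at most $\sqrt{\lambda p}$. Moreover,
$$
\ell_{c,t}=\operatorname{tr}(I-\Sigma_t^{-1}\Sigma_{t-1})\le\log\det\Sigma_t-\log\det\Sigma_{t-1}.
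$$
Let $\ell_t$ be the average of $\ell_{c,t}$ over $c$. Summing over $t$ and using the concavity of the logarithm, we get
$$
\sum_{t=1}^{2^{4L}}\ell_t\le2n\log\big(1+2^{4L}M_0^2/\lambda\big)\lesssim n\Lambda_0 .
$$
Choose an integer $t_j\in(2^{j-1},2^j]$ that minimizes $\ell_t$. Then $\sum_j2^j\ell_{t_j}\le2\sum_t\ell_t\lesssim n\Lambda_0$.

Now fix $j$. For each $k$, use (10) with $t=t_j$ and $c=k-t_j$. Set $a_{k,c+i}=b_t\Sigma_t^{-1}b_i^*$ for $1\le i\le t_j$, and let the other entries $a_{k,l}$ be zero. This matrix is $N$-periodic. By (10),
$$
H'_k-\sum_la_{k,l}z^{k-l}H'_l \tag{12}
$$
is a polynomial of length $t_j$ plus a tail of $H^2$ norm at most $\sqrt{\lambda p}$. Let $P_j$ and $\rho_j$ be the averages over $k$ of these two parts.

Put $a^l(z)=\sum_ka_{k,l}z^{k-l}$ and $\alpha_j=N^{-1/2}(a^1,\dots,a^N)$. By periodicity, the average of (12) is
$$
h-r_0-\operatorname{av}\,(a^lH'_l)=h-r_0-\alpha_j\big(\iota(h-r_0)+\tilde h\big).
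$$
This proves (8), since $\sqrt{\kappa\lambda p}=\theta/(8L^2)$. By (11), $\|\alpha_j\|_2^2\le\ell_{t_j}\le p$, which gives (9) and the bound on $\|\alpha_j\|_\infty$. Finally, $\|P_j\|_2\le(1+\|\alpha_j\|_\infty)M_0$, so $\|P_j\|_\infty$ is moderate. ∎

Equation (8) says that $h-r_0$ is close to the polynomial $P_j$ at the frequencies where $\alpha_j$ is small. We mark the remaining frequencies by a rational function with positive real part. Fix $0<\gamma\le1$.

**Lemma 3.2.** *There are stable rational $p\times p$ functions $V_j$ with $\operatorname{Re}V_j\ge0$ in the closed disc and $V_j(0)\ge0$, such that*
$$
\alpha_j\alpha_j^*\le\gamma(I+\operatorname{Re}V_j)\ \text{ on the circle},\qquad \deg V_j+2^j\operatorname{tr}V_j(0)\lesssim\tau_j/\gamma .
$$

*Proof.* Let $W=2^j$ and $\beta=\alpha_j\alpha_j^*$. Let $\zeta$ run through the roots of $\zeta^{3W}=1$, and let $\mathcal F_W(z)=\sum_{|i|<W}(1-|i|/W)z^i$ be the Fejér kernel. Averaging over $\zeta$ integrates trigonometric polynomials of degree less than $3W$ exactly. The Fourier coefficients of $2\mathcal F_{2W}-\mathcal F_W$ equal one for $|i|\le W$. Hence
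$$
\beta(z)=\frac1{3W}\sum_\zeta\beta(\zeta)(2\mathcal F_{2W}-\mathcal F_W)(\bar\zeta z)\le\gamma I+\frac2{3W}\sum_\zeta\beta_\zeta^+\mathcal F_{2W}(\bar\zeta z),
$$
where $\beta_\zeta^+$ is the spectral part of $\beta(\zeta)$ with eigenvalues exceeding $\gamma/2$.

Put $t=1-1/(2W)$. For $|x|\le\pi$,
$$
\mathcal F_{2W}(e^{ix})\lesssim\min\{W,(Wx^2)^{-1}\}\lesssim\operatorname{Re}\frac{1+te^{ix}}{1-te^{ix}} .
$$
So, with a suitable absolute constant $c$, we may take
$$
V_j(z)=\frac{c}{\gamma W}\sum_\zeta\beta_\zeta^+\,\frac{1+t\bar\zeta z}{1-t\bar\zeta z}.
$$
Since $\sum_\zeta\operatorname{tr}\beta(\zeta)=3\tau_j$, we have $\deg V_j\le\sum_\zeta\operatorname{rank}\beta_\zeta^+\le6\tau_j/\gamma$ and $W\operatorname{tr}V_j(0)\le3c\tau_j/\gamma$. ∎

Next we construct the weights. If $\operatorname{Re}Y\ge0$ and $c>0$, then $E_c=Y(cI+Y)^{-1}$ satisfies
$$
I-E_cE_c^*=(I-E_c)\Big(I+\frac2c\operatorname{Re}Y\Big)(I-E_c)^*, \tag{13}
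$$
so it is a contraction. For an integer $J\ge1$, define $\varphi(Y)=E_1E_{1/J}^J$. Since $Y(I-E_{1/J})=E_{1/J}/J$,
$$
I-\varphi(Y)=(I+Y)^{-1}\Big(I+\frac1J\sum_{i=1}^JE_{1/J}^i\Big). \tag{14}
$$
The last factor has norm at most 2.

Let $q=3/4$, and let $0\le K\le3L$ be an integer. For $0\le j<L$ and $0\le l\le K$, set
$$
Y_j=\sum_{i=0}^K2^iV_{j+i},\qquad \varphi_{j,l}=\varphi(2^{-l}Y_j),\qquad \varphi_{j,-1}=I,
$$
$$
v_{j,l}=q^l(\varphi_{j,l-1}-\varphi_{j,l}),\qquad \chi_j=I-\sum_{l=0}^Kv_{j,l}=\sum_{l=0}^{K-1}(q^l-q^{l+1})\varphi_{j,l}+q^K\varphi_{j,K}.
$$
All these functions are stable and rational. Each $\chi_j$ is a convex combination of contractions. With $\pi_0=I$ and $\pi_{j+1}=\pi_j\chi_j$, we obtain the partition of unity
$$
\sum_{j,l}\pi_jv_{j,l}+\pi_L=I. \tag{15}
$$
The weight $\pi_jv_{j,l}$ will multiply equation (8) at scale $j+l$. We therefore need to bound
$$
\Omega:=\sum_{j,l}\pi_jv_{j,l}\,\alpha_{j+l}.
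$$

**Lemma 3.3.** *The following bounds hold uniformly in $J$.*

*(i) If $K=0$, then $\|\Omega\|_\infty^2\le5\gamma L$.*

*(ii) If $p=1$ and $K=\lceil3\log_2L\rceil$, then $\|\Omega\|_\infty^2\lesssim\gamma$.*

*Proof.* We work at a fixed point of the circle.

(i) Write $Y=V_j$ and $\chi=\chi_j=E_{c_0}\cdots E_{c_J}$, where $c_0=1$ and $c_1=\dots=c_J=1/J$. With $X_i=E_{c_0}\cdots E_{c_{i-1}}$, we have $I-\chi=\sum_{i=0}^JX_i(I-E_{c_i})$. Apply the Cauchy–Schwarz inequality with the weights $c_i$, whose sum is 2, and then (13):
$$
\begin{aligned}
(I-\chi)(\operatorname{Re}Y)(I-\chi)^*&\le\sum_i\frac2{c_i}X_i(I-E_{c_i})(\operatorname{Re}Y)(I-E_{c_i})^*X_i^*\\
&\le\sum_iX_i(I-E_{c_i}E_{c_i}^*)X_i^*=I-\chi\chi^* .
\end{aligned}
$$
By (14) and (13), also $(I-\chi)(I-\chi)^*\le4(I-E_1E_1^*)\le4(I-\chi\chi^*)$. Lemma 3.2 now gives
$$
\Omega\Omega^*\le L\sum_j\pi_j(I-\chi_j)\alpha_j\alpha_j^*(I-\chi_j)^*\pi_j^*\le5\gamma L\sum_j(\pi_j\pi_j^*-\pi_{j+1}\pi_{j+1}^*)\le5\gamma L\,I .
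$$

(ii) Fix $j$, and write $\xi_l=2^{-l}|Y_j|$ and $l_0=\lceil\log_2\max\{1,\xi_0\}\rceil$. For scalar $Y$ we have $|\varphi(Y)|\le|Y|$, and (14) gives $|1-\varphi(Y)|\le2\min\{1,1/|Y|\}$. Hence
$$
|v_{j,0}|\le2\min\{1,1/\xi_0\},\qquad |v_{j,l}|\le3q^l\min\{\xi_l,1/\xi_l\}\quad(l\ge1).
$$
By Lemma 3.2, $\|\alpha_{j+l}\|^2\le\gamma(1+\xi_l)$. Since $2^{-1/2}<q<1$, it follows that
$$
\sum_l|v_{j,l}|\,\|\alpha_{j+l}\|\lesssim\sqrt\gamma\sum_{l\ge0}q^l2^{-|l-l_0|/2}\lesssim\sqrt\gamma\,q^{l_0}.
$$

If $l_0<K$, the terms with $l>l_0$ have total weight $q^{l_0+1}$ in the convex combination $\chi_j$. Each of them has modulus at most $1/2$, so $1-|\chi_j|\ge q^{l_0+1}/2$. If $l_0\ge K$, then $q^{l_0}\le q^K\le1/L$. In both cases $q^{l_0}\lesssim1-|\chi_j|+1/L$. Therefore
$$
\|\Omega\|\lesssim\sqrt\gamma\sum_{j<L}\Big(|\pi_j|-|\pi_{j+1}|+\frac1L\Big)\le2\sqrt\gamma . \qquad ∎
$$

## 4. Error analysis

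We first show that the weights (15) turn long polynomials into functions of nearly low degree. The notation of Section 3 remains in force.

**Lemma 4.1.** *For $0\le j\le 4L$, let $X_j$ be polynomials of length $2^j$, all of the same size and with $p$ rows. Let $X_*$ be the sum of a polynomial of length $2^L$ and a stable rational function of degree at most $n$. Suppose that all $X_j$ and $X_*$ have supremum norm at most $M$, and put*
$$
\Psi=\sum_{j,l}\pi_jv_{j,l}X_{j+l}+\pi_LX_* .
$$
*Then there is a stable rational $\hat\Psi$ with*
$$
\deg\hat\Psi\lesssim(K+1)^2Jn\Lambda_0/\gamma,\qquad \|\Psi-\hat\Psi\|_\infty\lesssim pL^22^{4L}2^{-J}M .
$$

*Proof.* Let $\Psi_j=\sum_lv_{j,l}X_{j+l}-X_j+\chi_jX_{j+1}$, where the last term is replaced by $\chi_jX_*$ when $j=L-1$. Telescoping gives
$$
\Psi=X_0+\Psi_0+\chi_0\big(\Psi_1+\chi_1(\Psi_2+\cdots)\big). \tag{16}
$$
The term $\varphi_{j,-1}X_j$ cancels in $\Psi_j$. Thus $\Psi_j=\sum_{l=0}^K\varphi_{j,l}X_{j,l}$, where $\|X_{j,l}\|_\infty\le3M$. Each $X_{j,l}$ is a polynomial of length $W=2^{j+l+1}\le2^{4L}$, plus a stable rational function of degree at most $n$ if $j=L-1$.

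Fix $j$ and $l$, and put $\bar\tau_j=\tau_j+\dots+\tau_{j+K}$. Write $\varphi_{j,l}=E_1E^J$, where $E=Y'(I+Y')^{-1}$ and $Y'=J2^{-l}Y_j$. Both $E_1$ and $E$ have degree at most $\deg Y_j\lesssim\bar\tau_j/\gamma$. On the circle,
$$
\operatorname{Re}E-E^*E=(I+Y'^*)^{-1}(\operatorname{Re}Y')(I+Y')^{-1}\ge0 .
$$
Integrating the trace and using Lemma 3.2, we obtain
$$
W\|E\|_2^2\le W\operatorname{tr}E(0)\le J2^{j+1}\operatorname{tr}Y_j(0)\lesssim J\bar\tau_j/\gamma .
$$

By Lemma A.2, $\varphi_{j,l}X_{j,l}$ is within $6p2^{4L}2^{-J}M$ of a stable rational function of degree $\lesssim J\bar\tau_j/\gamma$, with $n$ added to the degree if $j=L-1$. Substitute these at most $4L^2$ approximants into (16) to define $\hat\Psi$. The error bound follows because the $\chi_j$ are contractions. For the degree, note that $X_0$ is constant and $\deg\chi_j\lesssim(K+1)J\bar\tau_j/\gamma$. By (9), $\sum_j\bar\tau_j\lesssim(K+1)n\Lambda_0$, and the claim follows. ∎

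**Proposition 4.2.** *Let $\mathcal Z=\mathbb C^p$ and $0<\theta\le1/4$. Let $g$ be any polynomial of length $T$, and put $\epsilon_0^2=\operatorname{av}\|H_k-g\|_\Phi^2$. Then there is a stable rational $r$ with*
$$
\|h-r\|_\Phi\le\|h-g\|_\Phi+12\theta\epsilon_0
$$
*and $\deg r\lesssim\theta^{-2}n\Lambda_0^3$. If $p=1$, one can take $\deg r\lesssim\theta^{-2}n\Lambda_0^2\log^2\Lambda_0$.*

*Proof.* If $\epsilon_0=0$, then $\deg g\le n$ by (5), and we take $r=g$. Otherwise we scale so that $\epsilon_0=1$.

For the first degree bound, take $K=0$ and $\gamma=\theta^2/(5L)$. For the second, take $K=\lceil3\log_2L\rceil$ and let $\gamma$ be a small absolute multiple of $\theta^2$. In both cases $\|\Omega\|_\infty\le\theta$ by Lemma 3.3. Put
$$
a=\Omega\iota=\sum_{j,l}\pi_jv_{j,l}\,\alpha_{j+l}\iota,\qquad \Psi=\sum_{j,l}\pi_jv_{j,l}P_{j+l}+\pi_L(g-r_0).
$$
Combining the equations (8) with the weights (15) gives
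$$
(I-a)(h-r_0)=\Psi+\Omega\tilde h+\rho+\pi_L(h-g), \tag{17}
$$
where $\rho=\sum_{j,l}\pi_jv_{j,l}\rho_{j+l}$. There are at most $4L^2$ weights, each of norm at most 2, so $\|\rho\|_\Phi\le\theta$.

Lemma 4.1 applies to both $a$ and $\Psi$. By Lemmas 2.3 and 3.1, the bound $M$ and the norm $\|h-r_0\|_\Phi$ are moderate and independent of $J$. We can therefore choose $J\lesssim\Lambda_0$ so that
$$
\|a-\hat a\|_\infty\le\theta,\qquad \|(a-\hat a)(h-r_0)\|_\Phi\le\theta,\qquad \|\Psi-\hat\Psi\|_\Phi\le\theta .
$$
Since $\|\hat a\|_\infty\le2\theta\le1/2$, the function
$$
r=r_0+(I-\hat a)^{-1}\hat\Psi
$$
is stable. Its degree is at most $n+\deg\hat a+\deg\hat\Psi\lesssim(K+1)^2n\Lambda_0^2/\gamma$, as claimed. By (17),
$$
(I-\hat a)(h-r)=(a-\hat a)(h-r_0)+(\Psi-\hat\Psi)+\Omega\tilde h+\rho+\pi_L(h-g).
$$
Hence $\|h-r\|_\Phi\le(4\theta+\|h-g\|_\Phi)/(1-2\theta)$. By (6), $\|h-g\|_\Phi\le1$, so this is at most $\|h-g\|_\Phi+12\theta$. ∎

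We say that a window length $T$ is *sufficient for accuracy $\epsilon$* if $\|f-g\|_\Phi\le\epsilon$ for some polynomial $g$ of length $T$. This means that $\hat s_k$ can be approximated within $\epsilon$ from the last $T$ measurements. Such a $T$ exists for every $\epsilon>0$.

**Theorem 4.3.** *Assume (A1) and (A2). Suppose that a filter of order $n\ge1$ has discrepancy at most $\epsilon$ over the horizon $N$, and let $0<\delta\le1$. Choose either*

*(a) $T=N$ and $c_0=1$, or*

*(b) any window length $T$ sufficient for accuracy $\epsilon$, and $c_0=3$.*

*Put $\Lambda=\log_2(4n\kappa T/\delta)$ and $p=\min\{\dim\mathcal Z,\ n/\delta^2\}$. Then there is a stable time-invariant filter with discrepancy at most $(c_0+\delta)\epsilon$ and order*
$$
\lesssim\delta^{-2}n\Lambda^2\min\{\Lambda,\ p\log^2\Lambda\}.
$$

*Proof.* Let $\theta=\delta/25$ and take $\Pi_0$ from Lemma 2.2. Its rank $p_0$ satisfies $p_0\lesssim p$, and $\log_2(np_0\kappa T/\theta)\lesssim\Lambda$. In case (a), take $g=h$. Then $\epsilon_0=\Delta\le\epsilon$ by (6). In case (b), take $g$ of length $T$ with $\|f-g\|_\Phi\le\epsilon$. Then $\|h-g\|_\Phi\le\epsilon_0\le2\epsilon$.

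Apply Proposition 4.2 to $\Pi_0g$ and the filter with output gains $\Pi_0Q_k$ (take $r=0$ if $p_0=0$). This gives
$$
\|\Pi_0h-r\|_\Phi\le\|h-g\|_\Phi+12\theta\epsilon_0 \tag{18}
$$
with $\deg r\lesssim\delta^{-2}n\Lambda^3$. Alternatively, apply the scalar case to each of the $p_0$ coordinates and stack the results. Then (18) holds by Minkowski's inequality, and $\deg r\lesssim\delta^{-2}pn\Lambda^2\log^2\Lambda$. In both constructions the order is at most $\deg r+p_0$, which obeys the same bound. Finally,
$$
\|f-r\|_\Phi\le\|f-h\|_\Phi+\|(I-\Pi_0)h\|_\Phi+\|\Pi_0h-r\|_\Phi\le(c_0+25\theta)\epsilon . \qquad ∎
$$

The bound in case (b) does not involve $N$. Taking $\delta=1$ therefore gives the following.

**Corollary 4.4.** *Assume (A1) and (A2), and let $Z=I$. Suppose that the one-step filter (4) satisfies*
$$
\liminf_{N\to\infty}\frac1N\sum_{k=1}^N\mathbb E\|Q_k\tilde x_k-\hat s_k\|^2<\epsilon^2,
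$$
*and let $T$ be sufficient for accuracy $\epsilon$. Then some stable time-invariant filter of order $\lesssim n\log^3(4n\kappa T)$ has discrepancy at most $4\epsilon$.*

*Remark 4.5.* If the Kalman filter is exponentially stable, as in [1, Theorem 4.1], then $\|f_j\|_{HS}\le M\varrho^j$ with $\varrho<1$. Every $T$ with $\sqrt\kappa M\varrho^T\le(1-\varrho)\epsilon$ is then sufficient. So the stability margin enters $\Lambda$ through a logarithm, and the accuracy through a double logarithm.

## 5. An extremal example

In this section we show that the exponent 2 in Theorem 4.3 cannot be lowered. The local notation of Sections 3 and 4 is no longer used.

Fix integers $D\ge200$ and $1\le n\le D^D$. For $i=1,\dots,D$, define a delay, a sampling period and a correlation time by
$$
W_i=nD^{8i},\qquad N_i=D^2W_i,\qquad M_i=D^4W_i .
$$
Put $M=M_D\le D^{9D+4}$, $a_i=\exp(-1/M_i)$, $\rho=\exp(-1/M)$ and $\beta=D^{31D}$.

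Let $s_{i,k}$ be stationary first order autoregressions with coefficients $a_i$ and variance one. Let $v_{i,k}$ be white noises of variance $\beta^2$. All these processes are independent. For each $i$ there are two sensors,
$$
y_{i,k}=s_{i,k}-\rho^{N_i}s_{i,k-N_i}+v_{i,k-W_i}+w_{i,k},\qquad y'_{i,k}=v_{i,k}+w'_{i,k}, \tag{19}
$$
whose measurement noises have variance $1/(DM)$. The first sensor sees an increment of $s_i$ under a strong disturbance. The second sees the same disturbance $W_i$ steps earlier.

Take one independent copy of this construction for each root of $\zeta^n=1$, and multiply all signals of that copy by $\zeta^{-k}$. Let $s_k$ be the sum of all $nD$ autoregressions. With the delayed signals included in the state, this is a finite dimensional system (1) with $2nD$ sensors, and $A$ has spectral radius less than one. The spectral density of the signal part of each pair (19) has norm at most $16M+2\beta^2$. Thus (A2) holds with $\kappa=D^{72D}$.

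**Theorem 5.1.** *In this system $\mathbb E|s_k|^2=nD$, and the following hold.*

*(i) There is a periodic filter of order $n$ with $\frac1N\sum_{k=1}^N\mathbb E|\tilde s_k-s_k|^2\le7n$ whenever $N$ is a multiple of $DM$. Here $DM\le D^{10D}$.*

*(ii) Every filter of order at most $nD^2/6$ whose gains converge, and in particular every time-invariant one, satisfies $\liminf_{k\to\infty}\mathbb E|\tilde s_k-s_k|^2>nD/2$.*

*Proof.* (i) We use one state variable for each copy. For $\zeta=1$ it is
$$
\tilde x_k=\rho\tilde x_{k-1}+\sum_{i:\ N_i\mid k}y_{i,k}-\sum_{i:\ N_i\mid k+W_i}\rho^{-W_i}y'_{i,k}.
$$
For the other copies, the coefficient of $\tilde x_{k-1}$ is $\bar\zeta\rho$. The copies are independent, so it suffices to bound the error of one copy by 7.

A disturbance enters the register at time $jN_i-W_i$ and is cancelled exactly at time $jN_i$. Call $k$ *clean* if the register contains no disturbance. The filter outputs $\tilde x_k$ at clean times and zero otherwise. The fraction of times that are not clean is at most $\sum_iW_i/N_i=1/D$. The error at these times is $D$, so they contribute at most 1.

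At a clean time, the increments telescope. With $k_i=N_i\lfloor k/N_i\rfloor$,
$$
\sum_is_{i,k}-\tilde x_k=\sum_i\big(s_{i,k}-\rho^{k-k_i}s_{i,k_i}\big)+\rho^k\sum_is_{i,0}+\text{measurement noise}.
$$
The first sum has variance at most $\sum_i2(1-(a_i\rho)^{N_i})\le\sum_i4N_i/M_i\le1$. The second term has variance $D\rho^{2k}$, whose time average is at most $DM/(2N)\le1/2$. The noise is independent of both and has variance at most $3/(M(1-\rho^2))\le3$. The total is at most $1+2(1+\frac12)+3=7$.

(ii) Suppose that the claim fails for a filter of order $d\le nD^2/6$ with limiting gains $F,G,Q$. Since $R>0$, the transfer functions of $\tilde s_k$ are bounded in $H^2$ along a subsequence attaining the lower limit. They converge coefficientwise, and hence weakly, to $\sum_jQF^jGz^j$. By weak lower semicontinuity, this $H^2$ function has mean square error at most $nD/2$. Denote its components for the sensors (19) by $r_{\zeta,i}$ and $r'_{\zeta,i}$. These components and all their backward shifts span a space $\mathcal K\subset H^2$ of dimension at most $d$.

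Write $r(z)=r_{\zeta,i}(\zeta z)$, $r'(z)=r'_{\zeta,i}(\zeta z)$ and $b_i(z)=1-(\rho z)^{N_i}$. The mean square error is the sum over $(\zeta,i)$ of
$$
\Big\|(1-rb_i)\frac{\sqrt{1-a_i^2}}{1-a_iz}\Big\|_2^2+\beta^2\|z^{W_i}r+r'\|_2^2+\frac{\|r\|_2^2+\|r'\|_2^2}{DM}. \tag{20}
$$
The last term bounds $r$, and backward shifts can be applied to the middle term. This gives
$$
\|r_{\zeta,i}\|_2\le D\sqrt{nM},\qquad \operatorname{dist}(z^tr_{\zeta,i},\mathcal K)\le\sqrt{nD}/\beta\quad(0\le t\le W_i). \tag{21}
$$

The first term of (20) is at most $3/4$ on a set $\mathcal I$ of at least $nD/3$ pairs. Let $(\zeta,i)\in\mathcal I$ and $z=\exp(-x/M_i)$ with $1\le x\le2$. Then $0\le(a_i-z)/(1-a_iz)\le(x-1)/(x+1)\le1/3$. Point evaluation in $H^2$ has norm $(1-|z|^2)^{-1/2}$, so
$$
|1-r(z)b_i(z)|^2\le\frac34\cdot\frac{(1-a_iz)^2}{(1-a_i^2)(1-z^2)}\le\frac{27}{32}.
$$
As $0<b_i(z)\le1$, we conclude that
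$$
|r_{\zeta,i}(\zeta z)|\ge1/13. \tag{22}
$$

We now exhibit many independent functions close to $\mathcal K$. Let $\psi(z)=\big(\frac1n\sum_{t=0}^{n-1}z^t\big)^{D^2}$. For $(\zeta,i)\in\mathcal I$ and $1\le\mu\le D$, define a function and a point by
$$
\phi_{\zeta,i,\mu}(z)=\psi(\bar\zeta z)(\bar\zeta z)^{\mu W_i/D^2}r_{\zeta,i}(z),\qquad z_{\zeta,i,\mu}=\zeta\exp\Big(-\frac{1+\mu/D}{M_i}\Big).
$$
Let $X$ be the matrix with entries $\phi_{\zeta,i,\mu}(z_{\zeta',i',\mu'})$. Its size $\nu=D|\mathcal I|$ lies between $nD^2/3$ and $nD^2$.

Each point evaluation has norm at most $\sqrt M$. By (21), the entries of $X$ are therefore at most $\sqrt nDM$, and $\nu\sqrt nDM\le D^{11D}$. The polynomial multiplying $r_{\zeta,i}$ has degree at most $W_i$, and the moduli of its coefficients sum to one. Projecting each $\phi_{\zeta,i,\mu}$ onto $\mathcal K$ thus shows that $X$ is within $D^{11D}/\beta$, in operator norm, of a matrix of rank at most $d$.

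Next, $X$ is nearly block triangular. If $i'<i$, the monomial factor in an entry has modulus at most $\exp(-W_i/(D^2M_{i-1}))=\exp(-D^2)$. If $\zeta'\ne\zeta$, put $\omega=\bar\zeta\zeta'$ and $x=|z_{\zeta',i',\mu'}|$. Then
$$
\Big|\frac1n\sum_{t<n}(\omega x)^t\Big|=\Big|\frac1n\sum_{t<n}\omega^t(x^t-1)\Big|\le1-x^n\le\frac{2n}{M_1}\le\exp(-1),
$$
so the factor $\psi$ has modulus at most $\exp(-D^2)$.

Let $X'$ be the block triangular matrix obtained by setting these two kinds of entries to zero. Since $\exp(-D^2)\le1/\beta$ for $D\ge200$, we have $\|X'\|\le D^{11D}$ and $\sigma_{d+1}(X')\le2D^{-20D}$. As $d\le\nu/2$,
$$
|\det X'|\le(2D^{-9D})^{\nu/2}<D^{-4D\nu}. \tag{23}
$$

On the other hand, each diagonal block is a Vandermonde matrix with scaled rows. Its nodes $\exp(-(1+\mu'/D)D^{-6})$ exceed $1/2$ and are separated by at least $D^{-7}/2$. The factor $\psi$ is at least $\exp(-2nD^2/M_1)\ge1/2$ on these blocks. By (22), each block has determinant of modulus at least
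$$
52^{-D}(D^{-7}/2)^{D^2/2}\ge D^{-4D^2}.
$$
Hence $|\det X'|\ge D^{-4D^2|\mathcal I|}=D^{-4D\nu}$, which contradicts (23). ∎

*Remark 5.2.* By (i), the Kalman filter has mean square error at most $7n$. So the periodic filter has squared discrepancy at most $7n$, whereas the filters in (ii) have squared discrepancy at least $n(D/2-7)$ in the limit. The ratio tends to infinity with $D$. With $T=N=DM$ and fixed $\delta$, the parameter $\Lambda$ is comparable to $D\log D$. Thus $nD^2$ is comparable to $n\Lambda^2/\log^2\Lambda$.

The same lower bound holds when the whole state is estimated. Choose coordinates $x=(s,x')$ and the norm $\|x\|^2=|s|^2+\eta|x'|^2$, where $\eta>0$ satisfies $\eta\,\mathbb E|x'_k|^2\le1$. The periodic filter then outputs $(\tilde s_k,0)$.

## 6. Conclusions and remarks

A time-invariant system need not have a nearly optimal reduced-order filter with convergent gains of the same order. Under (A1) and (A2), however, a polylogarithmic increase in the order always restores time invariance. The worst-case factor is $\Lambda^{2+o(1)}$ for a scalar quantity of interest. For the whole state, the same holds when $n$ and $\delta$ are fixed, and the factor is $O(\delta^{-2}\Lambda^3)$ uniformly in $n$.

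### 6.1. On practical implementation

When gains such as those of (4) are computed offline, a failure to converge is not necessarily a numerical problem. Freezing the gains can be very harmful: by Theorem 5.1, every frozen version of the periodic filter in Section 5 misses half of the variance. Theorem 4.3 bounds the number of extra states that make a constant-gain replacement possible. We have not optimized its constants or analyzed the cost of the construction. The signal-to-noise ratios in Section 5 are very large, so that example describes the worst case and not typical behaviour.

### 6.2. Further work

The scalar upper and lower bounds differ by a factor $\log^4\Lambda$. For the whole state, we do not know whether the exponent 2 holds with linear dependence on $n$. The loss occurs in Lemma 3.3(i). It is also open whether $T$ can be removed from $\Lambda$, and whether the lower bound holds with a fixed number of sensors. Finally, we do not claim that the periodic filter of Section 5 has the form (4). It would be interesting to know how much that particular recursion can gain by oscillating.

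## Appendix A. Auxiliary results

The first lemma is the balanced truncation bound of Enns [7] and Glover [8]. It is transferred to the disc by the bilinear transformation, which preserves degrees, Hankel singular values and supremum norms.

**Lemma A.1.** *For every stable rational matrix function $X$ and integer $d\ge0$, there is a stable rational $\hat X$ with $\deg\hat X\le d$ and $\|X-\hat X\|_\infty\le2\sum_{k>d}\sigma_k(\Gamma_X)$.*

We also need Horn's inequality [10]: $\prod_{i\le k}\sigma_i(XY)\le\prod_{i\le k}\sigma_i(X)\sigma_i(Y)$ for all $k$.

**Lemma A.2.** *Let $E$ be a stable rational $p\times p$ function with $\|E\|_\infty\le1$. Let $P$ be the sum of a polynomial of length $W$ and a stable rational function of degree at most $n'$. For an integer $J\ge1$, put $\mu=W\|E\|_2^2+J\deg E$. Then there is a stable rational $\hat X$ with*
$$
\deg\hat X\le5\mu+n',\qquad \|E^JP-\hat X\|_\infty\le2pW2^{-J}\|P\|_\infty .
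$$

*Proof.* Regard $\Gamma_X$ as the operator that multiplies a series in negative powers of $z$ by $X$ and keeps the nonnegative powers. Let $\mathcal M$ be multiplication by $E$ on $H^2(\mathbb C^p)$. Let $\Pi_W$ be the orthogonal projection onto the space $\mathcal P$ of polynomials of length $W$.

Splitting $Px$ into its negative and nonnegative powers shows that $\Gamma_{E^JP}-\mathcal M^J\Gamma_P$ factors through $\Gamma_{E^J}$. Also, $(I-\Pi_W)\Gamma_P$ has rank at most $n'$. Hence
$$
\operatorname{rank}\big(\Gamma_{E^JP}-\mathcal M^J\Pi_W\Gamma_P\big)\le J\deg E+n'. \tag{24}
$$

For $x\in\mathcal P$ we have $E^ix=\Pi_WE^ix+z^W\Gamma_{E^i}(z^{-W}x)$. So for $i<J$, the space $\mathcal M^i\mathcal P$ lies in the orthogonal sum of $\mathcal P$ and a space of dimension at most $J\deg E$. The squared Hilbert–Schmidt norm of $\mathcal M$ on $\mathcal P$ is $W\|E\|_2^2$, and $\mathcal M$ is a contraction. Thus its squared Hilbert–Schmidt norm on $\mathcal M^i\mathcal P$ is at most $\mu$.

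The operator $\mathcal M^J|_{\mathcal P}$ is the product of these $J$ restrictions. Horn's inequality and the inequality of arithmetic and geometric means give
$$
\sigma_k(\mathcal M^J|_{\mathcal P})\le(\mu/k)^{J/2}\le2^{-J}\qquad\text{for }k>4\mu .
$$
This operator has rank at most $pW$, and $\|\Gamma_P\|\le\|P\|_\infty$. With $d=\lfloor4\mu\rfloor+J\deg E+n'$, equation (24) therefore yields
$$
\sum_{k>d}\sigma_k(\Gamma_{E^JP})\le pW2^{-J}\|P\|_\infty .
$$
Lemma A.1 completes the proof. ∎
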